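# Parametric Counting Identities in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two systems $Ax\le b$ and $A'x\le b'$ in $n$ integer variables are given, and $(b,b')$ ranges over the integer projection of a polyhedron $Q\subseteq\mathbb R^{2m+p}$. Do the systems always have equally many solutions? We show that, for fixed $n$ and $p$ and for $Q$ of arbitrary dimension, this can be decided in time $(kL)^{O(\log k)}$. Here $L$ is the input size and $k\ge2$ bounds the number of solutions. If $k$ is polynomial in $L$, the algorithm is quasi-polynomial, although it is then still coNP-hard to decide whether one system always has at least as many solutions as the other.

We complement the algorithm by a reduction that needs only $n=2$ and $p=0$. It rules out a running time polynomial in $k$ and $L$ unless FPT = W[1]. It also shows that the exponent $\log k$ is optimal, unless cliques of size $r$ can be found with exponent $o(r)$.

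## 1 Introduction

This paper is about the following *counting identity* problem:

> Given matrices $A,A'\in\mathbb Q^{m\times n}$ and a rational polyhedron $Q\subseteq\mathbb R^{2m+p}$, decide whether $Ax\le b$ and $A'x\le b'$ have the same number of integral solutions whenever $(b,b',z)\in Q$ for some $z\in\mathbb Z^p$.

Write $\#(A,b)$ for the number of integral points in $P_b=\{x:Ax\le b\}$. The *integer projection* $Q/\mathbb Z^p$ is the set of real vectors $y$ such that $(y,z)\in Q$ for some $z\in\mathbb Z^p$. The problem is thus to test the sentence
$$\forall (b,b')\in Q/\mathbb Z^p:\quad \#(A,b)=\#(A',b').\tag{1}$$
We shall compare it with its one-sided version
$$\forall (b,b')\in Q/\mathbb Z^p:\quad \#(A,b)\ge\#(A',b').\tag{2}$$

If the second system always has exactly one solution, then (2) is parametric integer programming. Kannan (1990, 1992) solved that problem in polynomial time for fixed $n$, $p$ and $\dim Q$. Eisenbrand and Shmonin (2008) removed the restriction on $Q$. We ask what can be said about the *number* of solutions in their setting, where only $n$ and $p$ are fixed.

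When $m$ is fixed as well, identities are easy. Suppose that the counts are finite and that $(b,b')$ runs over the integral points of a polytope. The sum of the squares $(\#(A,b)-\#(A',b'))^2$ is then a combination of three lattice point counts in fixed dimension, which the algorithm of Barvinok (1994) evaluates. In unbounded dimension this approach fails, since even the volume of $Q$ is #P-hard to compute (Dyer and Frieze, 1988).

Eisenbrand and Shmonin proceed differently. They attach a constant number of candidate solutions to each $b$, and they search for a counterexample by choosing a violated inequality for each candidate. To count up to $k$ one needs at least $k$ candidates, so this enumeration would put $k$ into the exponent. We show that, for an identity, $O(\log k)$ choices suffice.

### Contributions of this paper

Our main result, Theorem 4.3, decides (1) in time $(kL)^{O(\log k)}$ if $n$ and $p$ are fixed and both counts are at most $k$ on $Q/\mathbb Z^p$. All data are given in binary, and $k$ need not be known in advance.

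The algorithm rests on a test for linear relations between polyhedra at mixed-integer points. Given $N$ polyhedra in $\mathbb R^d$, Theorem 3.4 decides whether a signed sum of their indicator functions vanishes on $\mathbb Z^l\times\mathbb R^{d-l}$. It takes time $L^{O(\log N)}$ for fixed $l$ and arbitrary $d$. The support of such a sum need not be convex, and a central step is a flatness theorem for its projection (Theorem 3.2).

Section 5 gives the matching conditional lower bound. It also shows that (2) is coNP-hard already for $n=2$ and polynomially bounded $k$. In this range (1) is not coNP-hard, unless every problem in NP has a quasi-polynomial algorithm. We do not determine the complexity of (1) when $k$ is exponential in $L$.

### Related work

Counting functions of parametric polyhedra were computed by Barvinok and Pommersheim (1999), Verdoolaege and Woods (2008), and Gribanov et al. (2023), among others. These representations allow fast evaluation, but they do not give an identity test over a parameter set of unbounded dimension. Minimizing a counting function is NP-hard for translates of a polygon (Eisenbrand and Hähnle, 2013); see also Nguyen and Pak (2018).

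Aliev, De Loera and Louveaux (2016) describe the right-hand sides with at least $k$ solutions in polynomial time, for systems in standard form with $n$ and $k$ both fixed. For many inequalities one can pass to subsystems, as Eisenbrand and Shmonin remark in the case of feasibility. However, a subsystem that preserves $k$ solutions may need $\Theta(k^{(n-1)/(n+1)})$ rows (Averkov et al., 2017). Enumerating subsystems therefore gives an exponent that is at least a power of $k$ for $n\ge2$. We have not found problem (1) treated in the literature for $Q$ of unbounded dimension.

Several ingredients of our proofs have precedents. The branching rule of Section 2 follows the majority arguments of Yannakakis (1991) and Fredman and Khachiyan (1996). The averaging in Theorem 3.2 is that of Davenport (1951). Section 4 uses the regions of Macbeath (1952) and dyadic slacks as in Hayes and Larman (1983). It also uses residue classes of modulus linear in $n$, as in Dadush, Eisenbrand and Rothvoss (2022). In Section 5 we attach polyhedra to lattice points in convex position, as in Nguyen and Pak (2017), and use the standard simulation of circuits by linear programs.

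### Basic definitions and notation

A *polyhedron* is closed, and a *polytope* is a bounded polyhedron. A *partially open polyhedron* is defined by finitely many weak or strict linear inequalities. We write $[X]$ for the indicator function of $X$ and $\overline X$ for its closure. Logarithms are binary, and $L$ is the input size of the problem at hand.

Mixed-integer programs with a fixed number of integer variables can be solved in polynomial time, and strict inequalities are allowed in feasibility questions (Lenstra, 1983). A feasible mixed-integer system has a solution of polynomial size (Conforti et al., 2014, Chapter 4).

The *width* of a convex set $K\subseteq\mathbb R^l$ along $c$ is $w_c(K)=\sup_K ct-\inf_K ct$. Its *lattice width* $w(K)$ is the infimum of $w_c(K)$ over $c\in\mathbb Z^l\setminus\{0\}$. By the *flatness theorem*, there is an integer $\omega(l)$ such that every non-empty rational partially open polyhedron with $w(K)\ge\omega(l)$ contains an integral point. For closed polyhedra see Eisenbrand and Shmonin (2008, Section 2). The partially open case follows by shrinking the closure towards an interior point and enlarging the constant.

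The *Euler characteristic* $\chi$ is the linear functional on the span of the indicator functions of polytopes with $\chi([W])=1$ for every non-empty polytope $W$. For its existence see Barvinok (2002, Section I.7).

## 2 Signed sums of polyhedra

We begin without integer variables. Let $\mathcal F$ be a family of $M\ge2$ affine functions on $\mathbb R^d$ that is closed under negation. Let $H_1,\dots,H_N$, with $N\ge2$, be polyhedra defined by inequalities $h\le0$ with $h\in\mathcal F$. Given integers $\alpha_1,\dots,\alpha_N$, put
$$f_J=\sum_{j\in J}\alpha_j[H_j],\qquad J\subseteq\{1,\dots,N\}.$$

A *node* is a pair $\nu=(C,J)$, where $J\neq\emptyset$ and $C$ is defined by inequalities $h\le0$ or $h<0$ with $h\in\mathcal F$. Its *support* is
$$S_\nu=\{x\in C:f_J(x)\ne0\}.$$
We want to decide whether the support is empty. For $h\in\mathcal F$ let
$$J_h=\{j\in J:h\le0\text{ on }H_j\cap C\}.$$
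Call $h$ *heavy* if $|J_h|>|J|/2$, and *light* otherwise. The *children* of $\nu$ are
$$(C\cap\{h>0\},\,J\setminus J_h)\ \text{ for heavy }h,\qquad (C\cap\{h=0\},\,J_h)\ \text{ for light }h,$$
where pairs with an empty index set are omitted. Every child has at most $|J|/2$ indices. The *core* $C^*_\nu$ is the set of points of $C$ that satisfy $h\le0$ for all heavy $h$.

A child of the first kind merely restricts $f_J$ to a half-space. A child of the second kind measures how $f_J$ changes at a hyperplane. To see this, let $x\in C$ and $h\in\mathcal F$ satisfy $h(x)=0$. Take a closed cube $V$ centred at $x$, so small that each function of $\mathcal F$ that is non-zero at $x$ keeps its sign on $V$. The strict inequalities of $C$ hold throughout $V$, so
$$W=C\cap V\cap\{h=\varepsilon\}$$
is a polytope for every $\varepsilon>0$.

If $x\notin H_j$ or $j\in J_h$, then $H_j$ misses $W$. For any other $j\in J$, the set $H_j\cap C$ contains a segment from $x$ to a point with $h>0$, and this segment meets $W$ when $\varepsilon$ is small. Hence, for all sufficiently small $\varepsilon>0$,
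$$f_{J_h}(x)=f_J(x)-\chi(f_J\cdot[W]).\tag{3}$$

**Lemma 2.1.** *Let $\nu=(C,J)$ be a node with core $C^*$.*

*(a) Every child $\mu$ satisfies $S_\mu\subseteq\overline{S_\nu}$.*

*(b) If an open convex set $\Omega$ misses the supports of all children, then $f_J$ is zero on $(C\setminus C^*)\cap\Omega$ and constant on $C^*\cap\Omega$.*

*Proof.* If $h$ is heavy, then $f_J=f_{J\setminus J_h}$ on $C\cap\{h>0\}$. This gives (a) for heavy $h$, and also the first claim of (b).

Let $h$ be light, and let $x\in C\cap\{h=0\}$ lie outside $\overline{S_\nu}$. We can choose $V$ disjoint from $S_\nu$, and then (3) gives $f_{J_h}(x)=0$. This proves (a).

Since $C^*\cap\Omega$ is convex, it remains to show that the restriction of $f_J$ to $C^*$ is locally constant at each $x\in C^*\cap\Omega$. We use induction on the number of functions of $\mathcal F$ that vanish at $x$. Choose $V\subseteq\Omega$ as above, and let $x'\in C^*\cap V$. If all functions vanishing at $x$ also vanish at $x'$, then every function of $\mathcal F$ has the same sign at both points, and $f_J(x')=f_J(x)$.

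Otherwise some $h\in\mathcal F$ satisfies $h(x)=0<h(x')$. It is light because $x'\in C^*$. The hypothesis on $\Omega$ therefore gives $f_{J_h}(x)=0$.

At each point of the convex set $U=C^*\cap V\cap\{h>0\}$, fewer functions vanish than at $x$. By induction, $f_J$ is locally constant on $U$, so it equals $f_J(x')$ there. As $f_J$ is zero on $W\setminus C^*$, we obtain
$$f_J\cdot[W]=f_J(x')\,[W\cap C^*].$$
The polytope $W\cap C^*$ is non-empty for $\varepsilon\le h(x')$. Thus (3) reads $0=f_J(x)-f_J(x')$. ∎

Fix a *root* $(C_0,\{1,\dots,N\})$ with support $S$, and form the tree of its descendants. The tree has depth at most $\log N$, and every node has at most $M$ children. For rational data, the children and the core of a node are found by linear programming.

Let $\Omega$ be open and convex. Call a node *active* in $\Omega$ if its support meets $\Omega$, and *terminal* if it is active and has no active child. By Lemma 2.1(a), the parent of an active node is active. By both parts of the lemma, a terminal node $\nu$ satisfies
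$$\emptyset\ne S_\nu\cap\Omega=C^*_\nu\cap\Omega\subseteq\overline S.\tag{4}$$

**Theorem 2.2.** *Let $\Omega$ be defined by rational strict inequalities. The nodes active in $\Omega$ can be determined in time $L^{O(\log N)}$ times a polynomial in the size of $\Omega$. In particular, $S=\emptyset$ can be tested in time $L^{O(\log N)}$.*

*Proof.* For every node $\nu=(C,J)$ of the tree, find a point $x\in C^*_\nu\cap\Omega$ if there is one, and mark $\nu$ if $f_J(x)\ne0$. Marked nodes are active, and terminal nodes are marked by (4). So the active nodes are the marked nodes and their ancestors. For the last claim take $\Omega=\mathbb R^d$. ∎

## 3 Flatness theorem for signed sums

We now require the first $l\ge1$ coordinates to be integral. Let $\pi:\mathbb R^d\to\mathbb R^l$ be the projection onto these coordinates, and put $B=\pi(S)$. Our task is to decide whether $B$ contains an integral point.

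The set $B$ is a finite union of partially open polyhedra. By (4), terminal nodes provide convex subsets of $\overline B$, but these need not lie in $B$. We must exclude the possibility that $B$ is dense in a wide convex set and still avoids all its integral points. The following lemma is the reason why this cannot happen.

**Lemma 3.1.** *Every line in $\mathbb R^l$ meets $B$ in a union of at most*
$$\sigma=(5MN)^{2\lfloor\log N\rfloor+2}$$
*intervals. Single points count as intervals.*

*Proof.* Fix a line $\Gamma$. We prove by induction on $|J|$ that, for every node $\nu=(C,J)$, whether in the tree or not, $\pi(S_\nu)\cap\Gamma$ is a union of at most $(5MN)^{2\lfloor\log|J|\rfloor+2}$ intervals.

For $t\in\Gamma$, restrict all data to the fibre $\pi^{-1}(t)$ and apply the construction of Section 2 there. Lemma 2.1 does not require rational data. In the fibre, the index sets are
$$J_h(t)=\{j\in J:t\notin\pi(H_j\cap C\cap\{h>0\})\}.$$
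At most $MN$ convex sets occur here, and each meets $\Gamma$ in an interval. Their endpoints divide $\Gamma$ into at most $4MN+1$ points and open intervals, on each of which all $J_h(t)$ are constant. On such a piece, the children in the fibre are the restrictions of at most $M$ fixed nodes $\mu$, each with at most $|J|/2$ indices. The core in the fibre is the restriction of a fixed convex set $C'$.

Divide the piece further into at most $4N+1$ intervals on which
$$\gamma(t)=\sum_{j\in J:\ t\in\pi(H_j\cap C')}\alpha_j$$
is constant. We claim that $t\in\pi(S_\nu)$ if and only if $\gamma(t)\ne0$ or $t\in\pi(S_\mu)$ for one of the nodes $\mu$.

If $t\in\pi(S_\mu)$, then $t\in\pi(S_\nu)$ by Lemma 2.1(a) in the fibre. Suppose that $t$ lies in none of the sets $\pi(S_\mu)$. By Lemma 2.1(b), the support in the fibre lies in the core, and $f_J$ is constant on the core. If the core is empty, then $\gamma(t)=0$ and $t\notin\pi(S_\nu)$. Otherwise choose a non-empty polytope $W$ in the core that meets every $H_j$ meeting the core. The constant equals $\chi(f_J\cdot[W])=\gamma(t)$, and the claim follows.

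We have divided $\Gamma$ into at most $25MN^2$ intervals. On each of them, $\pi(S_\nu)$ is either everything or the union of at most $M$ sets covered by the induction hypothesis. This gives the bound, also for $|J|=1$, when there are no children. ∎

**Theorem 3.2.** *Put $w_0=3l(l\sigma+1)\omega(l)$. If $\overline B$ contains a non-empty bounded rational partially open polyhedron $K$ with $w(K)\ge w_0$, then $B$ contains an integral point.*

*Proof.* Let $R=l\sigma+1$ and $q=lR$. We first show that $K\cap q\mathbb Z^l$ affinely spans $\mathbb R^l$. Suppose that a non-constant affine function $g$ vanishes on this set. Since $K$ is rational and has positive lattice width, it is full-dimensional. So $g(K)$ is an interval of some length $\lambda>0$. After changing the sign of $g$ if necessary, there is a rational $u\in K$ with $g(u)>\lambda/3$. Then $g$ is positive on $u+\frac13(K-u)\subseteq K$. This set has lattice width at least $q\,\omega(l)$ and hence contains a point of $q\mathbb Z^l$, a contradiction.

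Thus $K$ contains points $t_0,t_0+qv_1,\dots,t_0+qv_l$, where $t_0$ is integral and the $v_i$ are integral and linearly independent. By convexity it contains
$$t(\xi)=t_0+\xi_1v_1+\dots+\xi_lv_l\qquad\text{for all }\xi\in[0,R]^l.$$

Choose the coordinates of $\xi$ independently, the first $i$ uniformly from $\{0,\dots,R-1\}$ and the others uniformly from $[0,R)$. Let $\rho_i$ be the probability that $t(\xi)\in B$. Since $\overline B\setminus B$ has measure zero, $\rho_0=1$.

An interval of length $\lambda$ contains at least $\lambda-1$ integers. Fixing all coordinates except $\xi_i$ and applying Lemma 3.1, we get $\rho_i\ge\rho_{i-1}-\sigma/R$. Therefore $\rho_l\ge1-l\sigma/R>0$, and $B$ contains an integral point. ∎

From now on $l$ is fixed. The set $S$ is a union of sign cells of $\mathcal F$, and each cell has a description of polynomial size. Hence there is a positive integer $D$ of polynomial size such that $B$, if it contains an integral point, contains one in $E_0=(-D,D)^l$.

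Let $E\subseteq E_0$ be defined by rational strict inequalities, and let $\nu$ be terminal in $\pi^{-1}(E)$. By (4),
$$K_\nu:=\pi(S_\nu)\cap E=\pi(C^*_\nu)\cap E$$
is a bounded rational partially open polyhedron contained in $\overline B$.

**Lemma 3.3.** *In time polynomial in $L$ and the size of $E$, we can either conclude that $B\cap\mathbb Z^l\ne\emptyset$, or find $c\in\mathbb Z^l\setminus\{0\}$ and $\beta\in\mathbb Z$ with*
$$K_\nu\subseteq\{t:\beta\le ct\le\beta+w_0+2\}.$$
*The size of this slab is bounded by a polynomial in $L$ that does not depend on $E$.*

*Proof.* Let $T=(2lD)^l$, and let $c$ be integral with $\|c\|_\infty>T$. Dirichlet's approximation theorem gives an integer $1\le q\le T$ and an integral $c'$ with
$$\Bigl\|\frac{q\,c}{\|c\|_\infty}-c'\Bigr\|_\infty\le\frac1{2lD}.$$
Then $\|c'\|_\infty=q$, and $w_{c'}(K_\nu)\le w_c(K_\nu)+1$ because $K_\nu\subseteq E_0$. So the minimum of $w_c(K_\nu)$ over integral $c$ with $0<\|c\|_\infty\le T$ is at most $w(K_\nu)+1$.

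Let $Gx\le g$ describe the closure of $C^*_\nu\cap\pi^{-1}(E)$. By linear programming duality,
$$w_c(K_\nu)=\min\{(y+y')g:\ yG=(c,0),\ y'G=(-c,0),\ y,y'\ge0\}.$$
We can therefore minimize over the bounded directions $c$ by solving $l$ mixed-integer programs, the $i$-th with the constraint $c_i\ge1$. If the minimum is at least $w_0+1$, Theorem 3.2 applies. Otherwise take an optimal $c$ and $\beta=\lfloor\inf_{K_\nu}ct\rfloor$. ∎

The integral points of a slab lie on $w_0+3$ hyperplanes, which can be treated in lower dimension. After the slabs are removed, other nodes become terminal, and we repeat. Forming the whole arrangement of the slabs in each round would give the exponent $\log^2N$. We avoid this by cutting along only a constant number of hyperplanes at a time.

For this we use the following case of the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Clarkson, 1987). Every finite family of positively weighted hyperplanes in $\mathbb R^l$ has a subfamily, of cardinality bounded in terms of $l$, with this property: if the interior of a simplex misses the subfamily, then the hyperplanes meeting that interior carry at most $1/8$ of the total weight.

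Cut $\overline{E_0}$ along such a subfamily and triangulate each cell without adding vertices. This covers $\overline{E_0}$ by a constant number of simplices whose interiors satisfy the weight bound. We call such a cover a *cutting*. One can be found in time polynomial in the size of the family, by trying all subfamilies of the bounded cardinality.

**Theorem 3.4.** *Let $l\ge0$ be fixed. Given rational polyhedra $H_1,\dots,H_N\subseteq\mathbb R^d$, integers $\alpha_j$ and a rational partially open polyhedron $C_0$, one can decide in time $L^{O(\log N)}$ whether $\sum_j\alpha_j[H_j]$ vanishes on $C_0\cap(\mathbb Z^l\times\mathbb R^{d-l})$.*

*Proof.* Let $\mathcal F$ consist of the functions in the input and their negatives. The case $l=0$ is Theorem 2.2. For $l\ge1$, run the following procedure, starting with $E=E_0$.

1. Determine the nodes active in $\pi^{-1}(E)$. If there are none, return.
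2. Apply Lemma 3.3 to every terminal node. If it reports that $B$ contains an integral point, stop the whole algorithm. Otherwise record the hyperplanes $ct=\beta+j$, $j=0,\dots,w_0+2$, of every slab.
3. Give a node at depth $i$ the weight $5^i$, and give both boundary hyperplanes of each slab the weight of its node. Compute a cutting, and record the facet hyperplanes of its simplices.
4. For every simplex whose interior $\Sigma$ is not contained in one of the slabs, call the procedure on $E\cap\Sigma$.

An integral point of $B\cap E$ lies on a recorded hyperplane or in the region of a recursive call. Hence, if the algorithm finishes without stopping in step 2, the recorded hyperplanes cover $B\cap E_0\cap\mathbb Z^l$.

To bound the recursion, let $\Phi(E)$ be the total weight of the active nodes and $\Psi$ that of the terminal nodes. Every other active node is a proper ancestor of a terminal one. The proper ancestors of a node together have less than a quarter of its weight. So the active nodes that are not terminal weigh at most $\Psi/4$.

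A node that is active for $E\cap\Sigma$ was active for $E$. If it was terminal, then $\Sigma$ meets $K_\nu$. Thus $\Sigma$ meets the slab of $\nu$ without being contained in it, and so meets one of its boundary hyperplanes. All boundary hyperplanes together weigh $2\Psi$, so these nodes weigh at most $\Psi/4$. It follows that
$$\Phi(E\cap\Sigma)\le\Psi/2\le\Phi(E)/2.$$

Initially $\Phi(E_0)\le2(5M)^{\log N}$. The recursion therefore has depth $O(\log N\log M)$. Its branching is constant, so there are $M^{O(\log N)}$ calls.

By Lemma 3.3, all slabs, and hence all simplices, have size polynomial in $L$ at every depth. Each region $E$ is the intersection of $E_0$ with $O(\log N\log M)$ open simplices. Consequently each call takes time $L^{O(\log N)}$, and altogether we record $L^{O(\log N)}$ hyperplanes of polynomial size.

Discard the recorded hyperplanes without integral points. For each of the others, parametrize its integral points by $\mathbb Z^{l-1}$ using the Hermite normal form, and substitute. This gives an instance of size $L^{O(1)}$ with $N$ polyhedra and $l-1$ integer variables. Induction on $l$ finishes the proof. ∎

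## 4 Candidate solutions and counting identities

It remains to express a counting function by $O(k)$ polyhedra, using a number of integer variables that does not depend on $k$. Throughout this section $n$ is fixed.

We call a set *short* if we can compute it, in time polynomial in $L$ and $k$, as a union of integer projections $R_i/\mathbb Z^l$ of rational partially open polyhedra, with $l$ bounded in terms of $n$. Short sets are closed under polynomial unions, intersections of a constant number of sets, affine preimages, and projecting out a constant number of integer variables.

The next lemma is implicit in Eisenbrand and Shmonin (2008). We derive it from their Lemmas 3.1 and 3.2, which give the following for a matrix $A$ of full column rank. Finiteness of $w(P_b)$ is the same for all non-empty $P_b$ and can be tested in polynomial time. In the finite case one can compute, in polynomial time, matrices $F_i,G_i$ and primitive integral vectors $c_i$ such that every non-empty $P_b$ satisfies
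$$c_iG_ib\le c_ix\le c_iF_ib\quad(x\in P_b),\qquad w(P_b)=\min_i c_i(F_i-G_i)b.$$

**Lemma 4.1.** *The set $\{b:\#(A,b)=0\}$ is short.*

*Proof.* We use induction on $n$. By Fourier–Motzkin elimination, the vectors $b$ with $P_b=\emptyset$ form a union of polynomially many open half-spaces. This settles $n=0$. If $A$ does not have full column rank, a unimodular transformation removes a variable. If the lattice width is infinite, every non-empty $P_b$ contains an integral point, and we are done.

In the remaining case, the flatness theorem shows that a non-empty $P_b$ has no integral point if and only if, for some $i$ and some $z\in\mathbb Z$,
$$z\le c_iG_ib,\qquad c_iF_ib<z+\omega(n)+1,$$
and none of the sections $P_b\cap\{c_ix=z+j\}$, $j=0,\dots,\omega(n)$, contains an integral point. After a unimodular transformation, each section is a system in $n-1$ variables whose right-hand side is affine in $(b,z)$. The claim follows from the induction hypothesis and the closure properties. ∎

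The following structural result provides candidates for *all* solutions.

**Theorem 4.2.** *Given $A\in\mathbb Q^{m\times n}$ and $k\ge2$, one can compute in time polynomial in $L$ and $k$ a short set $Z\subseteq\mathbb R^m$, partially open polyhedra $R_1,\dots,R_s\subseteq\mathbb R^{m+l}$, and for each $i$ a list of affine maps $x_{ij}:\mathbb Z^l\to\mathbb Z^n$, such that*

*(a) $\#(A,b)>k$ for $b\in Z$, and every $b\notin Z$ lies in some $R_i/\mathbb Z^l$;*

*(b) if $(b,t)\in R_i$ and $t\in\mathbb Z^l$, then the points $x_{ij}(t)$ are pairwise distinct and include all integral points of $P_b$;*

*(c) $l$ is bounded in terms of $n$, and each list has at most $(8n(n+1))^nk$ members.*

*Proof.* If $A$ does not have full column rank, then $\#(A,b)$ is zero or infinite. Let $Z=\{b:\#(A,b)>0\}$, take the $R_i$ from Lemma 4.1, and leave the lists empty. We may therefore assume full column rank. After scaling, we may also assume that the rows $a_1,\dots,a_m$ are integral.

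*Parallelepipeds.* A *basis* is a set $I$ of $n$ row indices with $A_I$ non-singular. Let $e^*$ be the least integer such that $2^{e^*}\ge2nk\,|\det A_I|$ for all bases $I$. Let $\mathcal P$ be the polynomial list of all parallelepipeds
$$\Pi=\{v:|a_iv|\le2^{e_i}\text{ for }i\in I\},$$
where $I$ is a basis and $e_i\in\{0,\dots,e^*\}$. Call $\Pi$ *large* if $\frac1{2n}\Pi$ contains more than $k$ integral points, and *small* otherwise. We need three facts.

- If all $e_i$ are $0$, then $\Pi$ is small, since the origin is the only integral point of $\frac1{2n}\Pi$.
- If some $e_i$ equals $e^*$, then $\Pi$ is large. Indeed, the column $v$ of $|\det A_I|A_I^{-1}$ belonging to $i$ is integral, and $0,v,\dots,kv\in\frac1{2n}\Pi$.
- If $\Pi$ is small, then $2\Pi$ contains at most $(8n)^nk$ integral points. Indeed, it is covered by $(8n)^n$ translates of $\frac1{4n}\Pi$, and two points of one translate differ by a vector of $\frac1{2n}\Pi$.

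By enumerating integral points with Lenstra's algorithm, we classify the members of $\mathcal P$. For every small $\Pi$ we list $2\Pi\cap\mathbb Z^n$. For every large $\Pi$ we choose a set $V_\Pi$ of $k+1$ integral points of $\frac1{2n}\Pi$. Define
$$Z=\{b:u+V_\Pi\subseteq P_b\text{ for some }u\in\mathbb Z^n\text{ and some large }\Pi\}.$$
This set is short, and $\#(A,b)>k$ on it.

*The neighbourhood of a solution.* Fix $b\notin Z$. For an integral $u\in P_b$ put
$$s_i=\lfloor b_i\rfloor-a_iu+\tfrac12,\qquad K_u=\{v:|a_iv|\le s_i\text{ for all }i\}.$$
Then $u+v\in P_b$ for every integral $v\in K_u$. We claim that $K_u$ lies in a small parallelepiped.

Choose a basis $I$ maximizing $|\det A_I|/\prod_{i\in I}s_i$. By Cramer's rule, each row $a_j/s_j$ is a combination of the rows $a_i/s_i$, $i\in I$, with coefficients in $[-1,1]$. Choose integers $e_i\ge0$ with $s_i\le2^{e_i}\le2s_i$. The corresponding parallelepiped satisfies
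$$K_u\subseteq\Pi\subseteq2nK_u.$$
Replacing each $e_i$ by $\min(e_i,e^*)$ gives a member $\Pi'\subseteq\Pi$ of $\mathcal P$. If $\Pi'$ were large, we would have $V_{\Pi'}\subseteq K_u$ and hence $b\in Z$. So $\Pi'$ is small, and none of its exponents equals $e^*$. Therefore $\Pi'=\Pi$, which proves the claim.

*Residue classes.* Let $X$ be a finite non-empty set of integral points of $P_b$ that are pairwise congruent modulo $n+1$. Choose points of $X$ that span a simplex of maximum volume in the affine hull of $X$. Repeat one of them if necessary to obtain $x_0,\dots,x_n$. Their average $u$ is an integral point of $P_b$.

By maximality, every $x\in X$ is an affine combination of $x_0,\dots,x_n$ with coefficients in $[-1,1]$. The slacks $\lfloor b_i\rfloor-a_ix_j$ are non-negative, so
$$0\le\lfloor b_i\rfloor-a_ix\le(n+1)(\lfloor b_i\rfloor-a_iu).$$
Hence $X\subseteq u+nK_u$. By the claim there is a small $\Pi$ with
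$$X\subseteq x_0+2n\Pi\subseteq x_0+(n+1)\cdot2\Pi.\tag{5}$$
In particular $|X|\le(8n)^nk$. Thus each residue class contains only finitely many solutions, and (5) applies to the set of all of them.

For $r\in\{0,\dots,n\}^n$ put $b^r=(b-Ar)/(n+1)$. The solutions congruent to $r$ are the points $r+(n+1)x$ with $x\in P_{b^r}\cap\mathbb Z^n$. By (5), there are small $\Pi_r$ and integral $t_r$ such that
$$P_{b^r}\cap\mathbb Z^n\subseteq t_r+2\Pi_r\qquad\text{for all }r.\tag{6}$$
For a class without solutions, any choice will do.

*The regions.* Enumerate the polynomially many tuples $(\Pi_r)_r$ of small parallelepipeds. For a fixed tuple and integral $t_r$, condition (6) says that none of the systems
$$Ax\le b^r,\qquad \pm a_i(x-t_r)\ge2^{e_i+1}+1$$
has an integral solution, where $i$ and $e_i$ come from $\Pi_r$. There are $2n(n+1)^n$ such systems, and their right-hand sides are affine in $b$ and the $t_r$. By Lemma 4.1, their infeasibility defines a short set of vectors $(b,(t_r)_r)$.

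The polyhedra describing these short sets are the $R_i$. The vector $t$ consists of the $t_r$ and the auxiliary integer variables. The list attached to $R_i$ consists of the maps
$$t\mapsto r+(n+1)(t_r+v),\qquad r\in\{0,\dots,n\}^n,\quad v\in2\Pi_r\cap\mathbb Z^n.$$
Their values are pairwise distinct and, by (6), include all solutions. Since (6) can be satisfied for every $b\notin Z$, properties (a)–(c) hold. ∎

### Counting identities

On each region $R_i$, the counting function is a sum of indicator functions, one for each candidate. This is the form required by Theorem 3.4.

**Theorem 4.3.** *Let $n$ and $p$ be fixed. Given $A$, $A'$, $Q$ and an integer $k\ge2$, one can, in time $(kL)^{O(\log k)}$, either decide (1) or establish that one of the two counts exceeds $k$ somewhere on $Q/\mathbb Z^p$.*

*Proof.* Apply Theorem 4.2 to $A$ and to $A'$, and denote the second output by primes. Using Lenstra's algorithm, test whether some $(b,b')\in Q/\mathbb Z^p$ has $b\in Z$ or $b'\in Z'$. If so, a count exceeds $k$.

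Otherwise consider each pair $(i,i')$. Let $C_0$ be the set of vectors $(z,t,t',b,b')$ with
$$(b,b',z)\in Q,\qquad(b,t)\in R_i,\qquad(b',t')\in R'_{i'}.$$
In the same space define the polyhedra
$$H_j=\{Ax_{ij}(t)\le b\},\qquad H'_j=\{A'x'_{i'j}(t')\le b'\}.$$
By Theorem 4.2(b), at every point of $C_0$ with $z,t,t'$ integral,
$$\#(A,b)-\#(A',b')=\sum_j[H_j]-\sum_j[H'_j].$$
By Theorem 4.2(a), every $(b,b')\in Q/\mathbb Z^p$ arises from such a point for some pair $(i,i')$. Hence (1) holds if and only if all these signed sums vanish at their mixed-integer points.

There are polynomially many sums. Each has $O(k)$ terms, size $(kL)^{O(1)}$ and a fixed number of integer variables, so Theorem 3.4 gives the running time. ∎

If the counts are bounded but no bound is known, we try $k=2,4,8,\dots$ until the sentence is decided. The running time keeps the same form.

*Remark.* The proof applies to any integer combination of a fixed number of counting functions. It also applies to congruences modulo a given integer, because $\chi$ takes integer values on integer-valued functions and therefore preserves pointwise congruences. For example, the same time bound holds for deciding whether $\#(A,b)$ is always even.

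## 5 Lower bounds

Finally, we show that arbitrary sums of polyhedra occur as counting functions in the plane.

**Lemma 5.1.** *Given a rational polytope $Y\subseteq[0,1]^d$ and rational polyhedra $H_1,\dots,H_N,H'_1,\dots,H'_N\subseteq\mathbb R^d$, one can construct in polynomial time matrices $A,A'$ with two columns and a polytope $Q=\{(b(y),b'(y)):y\in Y\}$ such that, for $y\in Y$,*
$$\#(A,b(y))=k_0+\sum_j[H_j](y),\qquad\#(A',b'(y))=k_0+\sum_j[H'_j](y).$$
*Here $k_0$ depends only on $N$, and $k_0+N\le N^3$.*

*Proof.* For $j=1,\dots,N$ consider the affine function
$$s_j(x)=x_2-2jx_1+j^2=(x_2-x_1^2)+(x_1-j)^2.$$
Start with the inequalities $1\le x_1\le N$, $x_2\le N^2$, and $s_j(x)\ge0$ for all $j$. Their integral solutions are the points with $1\le x_1\le N$ and $x_1^2\le x_2\le N^2$. Denote the number of these points by $k_0+N$; it is at most $N^3$. Among them, $s_j$ vanishes at $(j,j^2)$ and is at least $1$ elsewhere.

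Scale each inequality $h\le0$ of $H_j$ so that $h\le1$ on $[0,1]^d$, and add the row $s_j(x)\ge h(y)$. The rows added for $H_j$ remove $(j,j^2)$ exactly when $y\notin H_j$, and they remove no other point. This gives the first system. The second is built in the same way.

Add the redundant rows $0\cdot x\le y_i$, and pad the systems to the same number of rows. Then $y$ is a subvector of $b(y)$, so $Q$ is described by the inequalities of $Y$ together with linear equations. ∎

**Theorem 5.2.** *Deciding (2) is coNP-hard for $n=2$ and $p=0$, even if both counts are bounded by a polynomial in $L$.*

*Proof.* Take a graph on $\{1,\dots,N\}$ and an integer $1\le s\le N$. Let
$$Y=\{y\in[0,1]^N:y_i+y_j\le1\text{ for all edges }ij\},\qquad H_j=\{y_j\le\tfrac12\}.$$
As $y$ runs over $Y$, the sets $\{j:y\notin H_j\}$ are exactly the stable sets. Let $N-s+1$ of the $H'_j$ be the whole space, and let the others be empty. For the instance of Lemma 5.1, sentence (2) holds if and only if the graph has no stable set of size $s$. ∎

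For identities we use inclusion–exclusion. It expresses the statement that $r$ polyhedra cover $Y$ by a signed sum with $2^r$ terms.

**Theorem 5.3.** *Given a Boolean circuit with $g$ NAND gates whose inputs form $r$ blocks of $e$ bits, one can construct in time $(2^{r+e}g)^{O(1)}$ an instance of (1) that holds if and only if the circuit is unsatisfiable. The instance has $n=2$ and $p=0$, and both counts are at most $8^r$.*

*Proof.* Define a polytope $Y$ with all variables in $[0,1]$ as follows. For block $i$, introduce variables $y_{i,v}$, $v\in\{0,1\}^e$, with $\sum_vy_{i,v}=1$. Introduce a variable for every wire, and require the vector of input wires of block $i$ to equal $\sum_vy_{i,v}\,v$. For a gate with inputs $\xi,\eta$ and output $\zeta$, require
$$\zeta\ge1-\xi,\qquad\zeta\ge1-\eta,\qquad\zeta\le2-\xi-\eta.$$
Require the output wire of the circuit to equal $1$. With $\delta=2^{-g-1}$, put
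$$G_i=\{y:y_{i,v}\le1-\delta\text{ for all }v\},\qquad i=1,\dots,r.$$

A satisfying assignment gives a 0/1 point of $Y$ outside all $G_i$. Conversely, a point of $Y$ outside all $G_i$ selects, for each block, a string $v$ with $y_{i,v}>1-\delta$. Every input wire is then within $\delta$ of the selected bit. The gate inequalities allow the distance from the true Boolean value at most to double at each gate. So the output wire is within $1/2$ of the true output, which must be $1$.

Thus the circuit is unsatisfiable if and only if the function
$$\prod_{i=1}^r(1-[G_i])=\sum_{I\subseteq\{1,\dots,r\}}(-1)^{|I|}\Bigl[\bigcap_{i\in I}G_i\Bigr]$$
vanishes on $Y$. Apply Lemma 5.1 with $N=2^{r-1}$, taking the even intersections as the $H_j$ and the odd ones as the $H'_j$. ∎

For a graph with $q$ vertices, a circuit of polynomial size with $r$ blocks of $\lceil\log q\rceil$ bits checks whether $r$ given vertices form a clique. Theorem 5.3 turns it into an instance with $L=(2^rq)^{O(1)}$ and $k=8^r$. An algorithm for (1) that is polynomial in $k$ and $L$ would therefore detect $r$-cliques in time $2^{O(r)}q^{O(1)}$, which implies FPT = W[1]. More generally, a running time $\psi(k)L^{o(\log k)}$, for any function $\psi$, would give a clique algorithm with running time $\psi'(r)\,q^{o(r)}$. Unless such an algorithm exists, the exponent in Theorem 4.3 is optimal up to a constant factor for every $n\ge2$.
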